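\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,natbib,geometry,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\OP}{O_{\mathrm P}}
\newcommand{\oP}{o_{\mathrm P}}
\newcommand{\wt}{\operatorname{wt}}

\begin{document}
\title{\Large\bf High-dimensional inference beyond $\boldsymbol{\sqrt n}$ outliers:\\ a sharp condition for efficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We consider inference on a few treatment coefficients in a sparse linear regression with many controls and contaminated data. \citet{beyhum} obtains an efficient, asymptotically normal estimator when there are $o(\sqrt n/\log n)$ outliers. We show that the barrier at $\sqrt n$ concerns only arbitrary outliers and individuals who are outlying in both the outcome and the treatment equation. Exogenous outliers confined to one equation have a second-order effect. Up to logarithms, an iterated two-step estimator remains efficient with $n^{3/4}$ of them in each equation, or with $n$ of them in one equation. It simultaneously tolerates $o(\sqrt n)$ arbitrary rows, controls included, and needs square-root sparsity in one equation only. It is computed from $O(\log n)$ convex programs. Our condition involves two sparsity levels and four contamination levels, and we prove that in the Gaussian model it is also necessary.

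\medskip
\noindent\textbf{KEYWORDS:} outliers, high-dimensional inference, double robustness, minimax lower bound.

\medskip
\noindent\textbf{MSC 2020 Subject Classification:} Primary 62J07; secondary 62F35, 62C20.
\end{abstract}

\section{Introduction}

Each of $n$ individuals has an outcome $y_i\in\R$, treatments $d_i\in\R^K$ and controls $x_i\in\R^p$, where $K$ is fixed and $p$ may be much larger than $n$. They satisfy
\begin{align}
y_i&=d_i^\top\alpha+x_i^\top\beta+\gamma_i+u_i,\label{out}\\
d_{ki}&=x_i^\top\beta^k+\gamma_i^k+\xi_i^k,\qquad k=1,\dots,K.\label{treat}
\end{align}
Here $\beta$ and the columns of $B=(\beta^1,\dots,\beta^K)$ are sparse, and $u_i$ and $\xi_i=(\xi_i^k)_k$ are errors. We call $i$ an \emph{outcome outlier} if $\gamma_i\neq0$ and a \emph{treatment outlier} if $g_i=(\gamma^k_i)_k\ne0$. The recorded triple $(\tilde y_i,\tilde d_i,\tilde x_i)$ usually equals $(y_i,d_i,x_i)$. When it does not, we call $i$ an \emph{arbitrary outlier}. This event, and the values then recorded, may depend in any way on the variables of individual $i$. Individuals are i.i.d., and we want confidence intervals for $\alpha$.

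The three kinds of outliers have different sources. Some individuals have unusual outcomes for reasons unrelated to the treatment they receive. Others receive an unusual dose and respond to it as \eqref{out} predicts. Both kinds may be concentrated at particular values of the controls, but they are exogenous, in the sense that the error of the other equation remains centered. Arbitrary outliers account for everything else, such as coding mistakes or atypical treatment effects.

\citet{beyhum} studies \eqref{out}--\eqref{treat} with correctly recorded controls and treats all outliers alike. He removes the controls from $y_i$ and $d_i$ by a robust square-root lasso and regresses residuals on residuals. His Theorem 2.2 gives asymptotic normality with the variance that least squares would have on clean low-dimensional data. In the Gaussian setting where he verifies its assumptions, every equation must have $o(\sqrt n/\log p)$ nonzero coefficients and $o(\sqrt n/\log n)$ outliers.

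We replace these requirements by a much weaker one, which we show to be necessary. To describe it simply, suppose that all coefficient vectors are $s$-sparse. Let $\epsilon_0$ and $\epsilon_1$ be the proportions of outcome and treatment outliers, weighted by leverage. Let $\epsilon_{01}$ be the proportion of individuals who are both, and $\delta$ the proportion of arbitrary outliers. In the range $\epsilon_0+\epsilon_1=O(1/\log n)$, the condition for efficient inference is
\begin{equation}\label{simple}
\frac{s\log(p\vee n)}{n}+\epsilon_0\epsilon_1+\epsilon_{01}+\delta=o(n^{-1/2}).
\end{equation}
Thus the sum of the two proportions is replaced by their product. One equation may contain $n/(\log n)^{3/2}$ outliers, in which case its coefficients are only guaranteed to be estimated at a logarithmic rate, and this costs nothing in \eqref{simple} in terms of sparsity. Theorem \ref{main} gives the general result, with a different sparsity level for each equation. Theorem \ref{lower} gives the converse.

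Our estimator is a smoothed version of Beyhum's, applied repeatedly to $y_i-d_i^\top a$, where $a$ is the current estimate. The reason for iterating is that a treatment outlier is in general outlying in both reduced-form regressions, whereas it leaves no trace in $y_i-d_i^\top\alpha$.

\textbf{Related literature.} For clean data, inference on one coefficient goes back to \citet{zz}, \citet{vdg} and \citet{bch}. Conditions on a product of first-step rates are central in \citet{dml}. \citet{jm} and \citet{bz} obtain conditions involving the smaller of two sparsity levels for Gaussian designs. The inner product of two lasso residual vectors is studied by \citet{ren}. \citet{sb18,sb23} show that it gives valid tests when either regression is sparse, and they invert these tests; see also \citet{zb}. We take from them the use of one regression's first-order conditions to cancel the estimation error of the other. These papers do not address contamination of both equations.

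Penalizing outliers in $\ell_1$-norm amounts to using Huber's loss \citep{she}. \citet{dt} prove nearly optimal estimation rates for the penalized Huber estimator, and \citet{szf} let its threshold diverge. Our first-step bound is a variant of such results. \citet{dgkpx} determine estimation rates when only responses are contaminated. Regarding inference, \citet{beyhumlow} treats fixed $p$. \citet{xgl} obtain root-$n$ intervals with a constant fraction of outcome outliers, using a smooth bounded score and in-sample orthogonality, as we do. They assume that the outliers are independent of the covariates, that the covariates are clean and that $p^2\lesssim n$. \citet{cizek} introduce robust orthogonal scores for double machine learning. They study breakdown points, and asymptotic normality under symmetry and first-step rates faster than $n^{-1/4}$. To our knowledge, neither the sufficiency nor the necessity of \eqref{simple} was known.

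\textbf{Notation.} We write $\norm\cdot_q$ for the $\ell_q$-norm and $\norm\cdot_0$ for the number of nonzero entries. For $v\in\R^n$, $\norm v_n^2=n^{-1}\sum_iv_i^2$, and similarly $\norm{x^\top h}_n^2=n^{-1}\sum_i(x_i^\top h)^2$. Unrestricted sums run over $i=1,\dots,n$. Maxima and minima are denoted by $\vee$ and $\wedge$. We put $L=\log(p\vee n)$ and $\ell=\sqrt{L/n}$. The constant $C$ does not depend on $n$ and may change from line to line.

\section{Estimation}

\subsection{Framework}

Everything except $K$ and a constant $C_0$ may depend on $n$. Our results hold along every sequence of distributions satisfying the assumptions. Let $Z_i^0=(x_i,\xi_i,g_i)$ and $Z_i^1=(x_i,u_i,\gamma_i)$.

\begin{assumption}\label{model}\leavevmode
\begin{enumerate}[\upshape(i)]
\item The first entry of $x_i$ is $1$. For unit vectors $h$, $\E\exp((x_i^\top h)^2/C_0^2)\le2$ and $\E(x_i^\top h)^2\ge1/C_0$.
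\item The Euclidean norms of $\alpha,\beta^1,\dots,\beta^K$ are at most $C_0$.
\item The eigenvalues of $\Sigma_\xi=\E[\xi_i\xi_i^\top]$ and $\Omega=\E[u_i^2\xi_i\xi_i^\top]$ are at least $1/C_0$.
\item $\E[u_i|Z_i^0]=0$ and $\E[\xi_i|Z_i^1]=0$. In addition, either
\begin{enumerate}[\upshape(a)]
\item $u_i$ is independent of $Z_i^0$, $\xi_i$ is independent of $Z_i^1$, and $u_i^2+\norm{\xi_i}_2^2$ is uniformly integrable over $n$; or
\item $\E[\exp(u_i^2/C_0^2)|Z_i^0]\le2$ and $\E[\exp(\norm{\xi_i}_2^2/C_0^2)|Z_i^1]\le2$.
\end{enumerate}
\end{enumerate}
\end{assumption}

Condition (iv) defines exogeneity. It lets $\gamma_i$ depend on $(x_i,u_i)$ and $g_i$ on $(x_i,\xi_i)$, and it does not restrict their size. Outliers that violate it are counted as arbitrary. In case (a), errors with a fixed law need only a finite variance. Case (b) allows binary treatments and variances that depend on the controls. Neither case requires symmetry.

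A random set $S\subset\{1,\dots,n\}$ is \emph{row-wise} if the individuals remain i.i.d.\ when $\ind{i\in S}$ is added to their variables. Its \emph{weight} is
\[
\wt(S)=\sup_{\norm h_2=1}\E\big[|x_i^\top h|\,\ind{i\in S}\big].
\]
With $\pi=\Pr(i\in S)$, Lemma \ref{design} gives $\pi\le\wt(S)\le C\pi\sqrt{\log(e/\pi)}$. The logarithm is absent when membership in $S$ is independent of $x_i$.

Let $S_0=\{i:\gamma_i\ne0\}$ and $S_1=\{i:g_i\neq0\}$. The difficulty of the problem is described by positive integers $s_0,s_1$ and numbers $\epsilon_0,\epsilon_1$, $\epsilon_{01}\le\epsilon_0\wedge\epsilon_1$ and $\delta\le 1$ such that
\begin{equation}\label{bounds}
\begin{gathered}
\norm\beta_0\le s_0,\qquad\max_k\norm{\beta^k}_0\le s_1,\qquad\wt(S_0)\le\epsilon_0,\qquad\wt(S_1)\le\epsilon_1,\\
\Pr(i\in S_0\cap S_1)\le\epsilon_{01},\qquad\Pr\big((\tilde y_i,\tilde d_i,\tilde x_i)\ne(y_i,d_i,x_i)\big)\le\delta.
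\end{gathered}
\end{equation}
Put $r_j=\ell\sqrt{s_j}$, $\rho_j=r_j+\epsilon_j$, $\rho=\rho_0+\rho_1$ and
\begin{equation}\label{Delta}
\Delta_n=\delta+\epsilon_{01}+\min\{\rho_0^2+\epsilon_0\rho_1,\ \rho_1^2+\epsilon_1\rho_0\}.
\end{equation}

\subsection{Estimator}

The procedure has two tuning parameters, $\tau$ and $T$. We first replace by zero every row with $\norm{\tilde x_i}_\infty>\tau\sqrt L$ or $\norm{\tilde d_i}_2>T$. Call the resulting rows $(Y_i,D_i,X_i)$, and let $D^k$ be the $k$th column of $D=(D_1,\dots,D_n)^\top$. Define a smoothed Huber score and its loss by
\[
\psi(z)=\int_0^z\min\{1,(2-|v|/\tau)_+\}\,dv,\qquad H(z)=\int_0^z\psi(v)\,dv.
\]
Then $\psi(z)=z$ on $[-\tau,\tau]$, $|\psi|\le2\tau$, $0\le\psi'\le1$, and $\psi'$ is $1/\tau$-Lipschitz. For a response vector $z\in\R^n$, let $\widehat b(z)$ be the minimizer with smallest Euclidean norm of
\begin{equation}\label{fit}
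\frac1n\sum_iH(z_i-X_i^\top b)+\lambda\norm b_1,\qquad\lambda=\tau^3\ell.
\end{equation}
The first step produces, for $a\in\R^K$, the clipped residuals
\[
\widehat\xi_i^k=\psi\big(D_{ki}-X_i^\top\widehat b(D^k)\big),\qquad
\widehat u_i(a)=\psi\big(Y_i-D_i^\top a-X_i^\top\widehat b(Y-Da)\big).
\]
The second step regresses $\widehat u_i(a)$ on $\widehat\xi_i=(\widehat\xi_i^k)_k$ and adds the coefficient to $a$. That is, with $\widehat\Sigma_\xi=n^{-1}\sum_i\widehat\xi_i\widehat\xi_i^\top$ and $\Psi(a)=n^{-1}\sum_i\widehat\xi_i\widehat u_i(a)$,
\begin{equation}\label{iter}
a_0=0,\qquad a_{m+1}=a_m+\widehat\Sigma_\xi^{-1}\Psi(a_m),\qquad\widehat\alpha=a_{\lceil\log n\rceil}.
\end{equation}
We set $\widehat\alpha=0$ if $\widehat\Sigma_\xi$ is singular. The first iterate $a_1$ is the analogue of the estimator of \citet{beyhum}.

\subsection{Rate of convergence of the first step}

\begin{assumption}\label{rates}\leavevmode
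\begin{enumerate}[\upshape(i)]
\item $\tau\to\infty$, and in case \textup{(b)} $\tau^2/\log n\to\infty$.
\item $\rho(\tau^8+\log n)=O(1)$ and $1/n\le\delta=O(n^{-1/2})$.
\item $\Pr(\norm{B^\top x_i+\xi_i}_2>T)=O(\delta)$ and $(\epsilon_1+\delta)T^2=O(1)$.
\end{enumerate}
\end{assumption}

In case (a), $\tau$ may diverge arbitrarily slowly. If $\xi_i$ is sub-Gaussian, (iii) follows from (ii) with $T=C\sqrt{\log n}$. If $\xi_i$ has only two moments and $\epsilon_1=O(n^{-1/2})$, (iii) holds with $T=n^{1/4}$ after $\delta$ is increased by a term $o(n^{-1/2})$. Let $\mathcal B=\{a:\norm{a-\alpha}_2\le2C_0\}$.

\begin{theorem}\label{first}
Let Assumptions \ref{model} and \ref{rates} hold. With probability tending to one,
\begin{equation}\label{firstbounds}
\norm{\widehat b-b^*}_2\le C\tau^3\rho_*,\qquad
\ell\norm{\widehat b-b^*}_1\le C\tau^3\rho_*^2,\qquad
\ell^2\norm{\widehat b}_0\le C\rho_*^2
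\end{equation}
for each of the following triples $(\widehat b,b^*,\rho_*)$, where the intercept of $b^*$ is shifted by a nonrandom amount $O(1/\tau)$:
\begin{enumerate}[\upshape(i)]
\item $(\widehat b(D^k),\ \beta^k,\ \rho_1)$ for $k=1,\dots,K$;
\item $(\widehat b(Y-D\alpha),\ \beta,\ \rho_0)$;
\item $(\widehat b(Y-Da),\ \beta-B(a-\alpha),\ \rho)$, simultaneously for all $a\in\mathcal B$.
\end{enumerate}
\end{theorem}

The shift compensates for clipping asymmetric errors. It is defined in Lemma \ref{center}.

\subsection{Second-step estimator}

Let $V=\Sigma_\xi^{-1}\Omega\Sigma_\xi^{-1}$ and $\widehat V=\widehat\Sigma_\xi^{-1}\widehat\Omega\widehat\Sigma_\xi^{-1}$, where $\widehat\Omega=n^{-1}\sum_i\widehat u_i(\widehat\alpha)^2\widehat\xi_i\widehat\xi_i^\top$. The next theorem is our main result.

\begin{theorem}\label{main}
Let Assumptions \ref{model} and \ref{rates} hold. Then $\widehat\Sigma_\xi-\Sigma_\xi=\oP(1)$, $\widehat V-V=\oP(1)$ and
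\begin{equation}\label{expansion}
\widehat\alpha-\alpha=\Sigma_\xi^{-1}\frac1n\sum_i\xi_iu_i+\oP(n^{-1/2})+\OP(\tau^6\Delta_n).
\end{equation}
If $\tau^6\sqrt n\,\Delta_n\to0$, then $\sqrt n\,\widehat V^{-1/2}(\widehat\alpha-\alpha)$ converges in distribution to $\mathcal N(0,I_K)$.
\end{theorem}

When $\E[u_i^2|\xi_i]=\sigma^2$, as in case (a), we have $V=\sigma^2\Sigma_\xi^{-1}$. The estimator is then efficient in the same sense as Beyhum's. In case (a), the requirements on $\tau$ are met by every sufficiently slow sequence as soon as $\sqrt n\Delta_n\to0$ and $\rho=O(1/\log n)$. For instance, $\tau=\log\log n$ works if $\sqrt n\Delta_n$ is bounded by a negative power of $\log n$. Case (b) costs logarithmic factors. The procedure does not need to know which equation is the cleaner or the sparser one.

Three special cases of (a) show the gain over the earlier theorem.
\begin{enumerate}[(1)]
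\item \emph{No exogeneity of outliers.} Count all outliers as arbitrary, so that $\epsilon_0=\epsilon_1=0$. We then allow $o(\sqrt n)$ outliers instead of $o(\sqrt n/\log n)$, and they may affect the controls. Only $s_0\wedge s_1$ has to be $o(\sqrt n/L)$. The larger sparsity level may be of order $n/(L\log^2n)$.
\item \emph{Equal sparsity.} If $s_0=s_1=s$, then $\Delta_n$ is of the order of the left side of \eqref{simple}. Each equation may have $o(n^{3/4}/\sqrt{\log n})$ outliers, provided that $o(\sqrt n)$ are shared.
\item \emph{One easy equation.} If $r_j^2+\epsilon_j+\delta=o(n^{-1/2})$ for one $j$, the other equation only needs $\rho_{1-j}=O(1/\log n)$.
\end{enumerate}

Beyhum's theorem is stated under high-level conditions and with uncorrelated errors, which is weaker than Assumption \ref{model}(iv). Our comparison refers to Gaussian controls and jointly Gaussian errors independent of them. In that setting, our only additional restriction on the model is the bound on $\norm{\beta^k}_2$, and it can be removed in his regime $\rho^2+\epsilon_{01}+\delta=o(n^{-1/2})$. Indeed, the proof of Theorem \ref{first}(i) applies with $T=\infty$ and does not use that bound. Compute $\widehat B$ in this way from the first $\lceil n/\tau\rceil$ rows, with $\tau\le\log\log n$, and replace $\tilde d_i$ by $\tilde d_i-\widehat B^\top\tilde x_i$ in the others. Given the first rows, the others follow the model with coefficients $\alpha$, $\beta+\widehat B\alpha$ and $B-\widehat B$. By \eqref{firstbounds}, with probability tending to one, $B-\widehat B$ is bounded and the new $\rho$ is at most $C\rho$. Theorem \ref{main} then applies to the remaining rows.

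\subsection{Necessity of the condition}

Let $\mathcal P_n$ be the set of models with $K=1$ that satisfy \eqref{bounds} and the independence conditions of case (a), and in which $|\alpha|\vee\norm{\beta^1}_2\le1$, the nonconstant controls are independent $\mathcal N(0,1)$, and $u_i,\xi_i$ are centered Gaussian with variances in $[1/2,2]$.

\begin{theorem}\label{lower}
Suppose that $\rho=O(1/\log n)$, $p\ge n^\nu$ and $s_0\vee s_1\le p^{1/2-\nu}$ for a constant $\nu\in(0,1/2)$.
\begin{enumerate}[\upshape(i)]
\item There is an estimator $\check\alpha$ such that $\sqrt{n/V}(\check\alpha-\alpha)$ converges to $\mathcal N(0,1)$ along every sequence of models in $\mathcal P_n$ if and only if $\sqrt n\Delta_n\to0$.
\item Let $\underline\Delta_n=\Delta_n$ if $\epsilon_{01}\ge\epsilon_0\epsilon_1$, and $\underline\Delta_n=\Delta_n\wedge\sqrt{(\log n)/n}$ otherwise. For some $c>0$,
\[
\liminf_{n\to\infty}\ \inf_{\check\alpha}\ \sup_{\mathcal P_n}\ \Pr\big(|\check\alpha-\alpha|\ge c\underline\Delta_n\big)\ge1/2.
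\]
\end{enumerate}
\end{theorem}

In particular, no estimator is uniformly root-$n$ consistent if $\sqrt n\Delta_n\to\infty$. When $\epsilon_{01}\ge\epsilon_0\epsilon_1$, the last term in \eqref{expansion} is optimal up to the arbitrarily slowly diverging factor $\tau^6$. Part (i) holds even if $\epsilon_{01}=\delta=0$, so the product $\epsilon_0\epsilon_1$ is not just the chance that two outliers coincide. For smaller overlaps than $\epsilon_0\epsilon_1$, we do not determine the minimax rate far above the threshold.

\section{Computation and an example}

\subsection{Iterative algorithm}

Computing $\widehat\alpha$ and $\widehat V$ takes $K+\lceil\log n\rceil+1$ solutions of the convex program \eqref{fit}.
\begin{enumerate}
\item Trim the rows, and solve \eqref{fit} once for each treatment.
\item At each iteration of \eqref{iter}, solve \eqref{fit} with response $Y-Da_m$.
\item Solve it with response $Y-D\widehat\alpha$ to obtain $\widehat\Omega$.
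\end{enumerate}
The loss has a Lipschitz gradient, so proximal gradient descent with soft thresholding applies.

\subsection{An example}

We report no simulations, but it is instructive to evaluate the conditions on the design simulated by \citet{beyhum}. It has independent standard normal controls and errors, and five nonzero control coefficients per equation. The outcome is shifted when one control exceeds its $(1-\pi)$-quantile, and the treatment is shifted when another control does. Case (a) holds, with $\epsilon_{01}=\pi^2$ and $\epsilon_0=\epsilon_1=C\pi\sqrt{\log(e/\pi)}$. For $p=n$ we get $\Delta_n=O(n^{-1}\log n+\pi^2\log(e/\pi))$. Theorem \ref{main} therefore covers $\pi=o(n^{-1/4}/\sqrt{\log n})$, whereas the earlier theorem covers $\pi=o(n^{-1/2}/\log n)$.

\section{Proofs}

Assumptions \ref{model} and \ref{rates} are in force until Section \ref{prooflower}, and $n$ is large. Let $A$ be the set of rows that are arbitrary outliers, or have $\norm{x_i}_\infty>\tau\sqrt L$, or have $\norm{B^\top x_i+\xi_i}_2>T$. Let $R=\{i:\norm{d_i}_2>T\}$. Since $\Pr(\norm{x_i}_\infty>\tau\sqrt L)\le n^{-2}$, we have $\Pr(i\in A)=O(\delta)$, and we may work on the event $\max_i\norm{x_i}_\infty\le\tau\sqrt L$. Moreover,
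\begin{equation}\label{trim}
R\subset S_1\cup A,\qquad(Y_i,D_i,X_i)=\ind{i\notin R}(y_i,d_i,x_i)\quad\text{for }i\notin A.
\end{equation}
We often use $\delta\sqrt{\log n}=O(\ell)$ and $\ell\le\rho_j$. In both cases (a) and (b), $(1+u_i^2)(1+\norm{\xi_i}_2^2)$ is uniformly integrable.

We also use symmetrization and contraction \citep[Lemma 6.3 and Theorem 4.12]{lt} in the following form. Let $(\varphi_i,v_i)$ be independent pairs, where $v_i\in\R^p$ and $\varphi_i$ is a $\Lambda$-Lipschitz function vanishing at zero. With independent random signs $\varsigma_i$,
\begin{equation}\label{contraction}
\E\sup_{\norm b_1\le M}\Big|\frac1n\sum_i\big(\varphi_i(v_i^\top b)-\E\varphi_i(v_i^\top b)\big)\Big|\le4\Lambda M\,\E\Big\|\frac1n\sum_i\varsigma_iv_i\Big\|_\infty.
\end{equation}
For $v_i=x_i$, the last expectation is at most $C\ell$ by the sub-Gaussian maximal inequality.

\subsection{Proof of Theorem \ref{first}}

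\subsubsection{Two preliminary lemmas}

\begin{lemma}\label{design}
There is $c_1>0$ such that \textup{(i)} and \textup{(ii)} hold for all $h\in\R^p$, with probability tending to one.
\begin{enumerate}[\upshape(i)]
\item $\norm{x^\top h}_n\le C(\norm h_2+\ell\norm h_1)$.
\item If $\ell\norm h_1\le c_1\norm h_2$, then $|x_i^\top h|\ge c_1\norm h_2$ for at least $c_1n$ rows.
\item Let $S$ be row-wise, with $\pi=\Pr(i\in S)$ and $\wt(S)\le\epsilon$. Then $\pi\le\wt(S)\le C\pi\sqrt{\log(e/\pi)}$. There is $\eta=\OP(\sqrt{\epsilon\log n})$ such that, for all $h$,
\[
\frac1n\sum_{i\in S}|x_i^\top h|\le\epsilon\norm h_2+\eta\,\ell\norm h_1.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $m=p\wedge\lceil\ell^{-2}\rceil$. Choose a $1/2$-net of the unit sphere of each coordinate subspace of dimension $m$. Together these nets have at most $(5p)^m\le e^{Cn}$ points. For a unit vector $h$, $\Pr(\norm{x^\top h}_n^2>z)\le2^ne^{-nz/C_0^2}$. A union bound gives $\norm{x^\top h}_n\le C\norm h_2$ for all $m$-sparse $h$. For general $h$, sort the entries by magnitude and cut them into blocks of size $m$. The Euclidean norms of the blocks sum to at most $\norm h_2+\ell\norm h_1$.

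(ii) This is the small-ball method of \citet{mendelson}. By the Paley--Zygmund inequality, there is $c>0$ with $\Pr(|x_i^\top h|\ge2c)\ge4c$ for all unit $h$. Apply \eqref{contraction} to $\varphi(z)=1\wedge(|z|/c-1)_+$ and $M=c_1/\ell$. For $c_1\le c$ small enough, the expected supremum is at most $c$. By the bounded differences inequality, the supremum is at most $2c$ with probability tending to one. Then $n^{-1}\sum_i\varphi(x_i^\top h)\ge2c$ for all unit $h$ with $\norm h_1\le M$, which proves (ii).

(iii) The intercept gives $\pi\le\wt(S)$. For unit $h$, $\E[\exp((x_i^\top h)^2/C_0^2)|i\in S]\le2/\pi$. By Jensen's inequality, $x_i^\top h$ has sub-Gaussian norm at most $C\sqrt{\log(e/\pi)}$ given $i\in S$. This yields the upper bound on $\wt(S)$. Conditioning on $S$, it also yields
\[
\E\Big\|\frac1n\sum_{i\in S}\varsigma_ix_i\Big\|_\infty\le C\ell\sqrt{\pi\log(e/\pi)}.
\]
If $\pi\ge n^{-2}$, apply \eqref{contraction} with $\varphi(z)=|z|$, $v_i=x_i\ind{i\in S}$ and $M=1$. Otherwise $S$ is empty with probability tending to one.
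\end{proof}

\begin{lemma}\label{center}
Let $(e,Z)$ be $(u_i,Z_i^0)$, $(\xi_i^k,Z_i^1)$ or $(u_i-t^\top\xi_i,x_i)$ with $\norm t_2\le2C_0$. There are nonrandom $c$ and $\kappa\in[0,1]$ such that $|c|\le C/\tau$ and
\[
\big|\E[\psi(e-c-z)|Z]+\kappa z\big|\le C(z^2/\tau+1/n)\qquad\text{for all }z\in\R.
\]
\end{lemma}

\begin{proof}
We use $|\psi(z)-z|\le|z|\ind{|z|>\tau}$. In case (a), $e$ is independent of $Z$. The function $m(z)=\E\psi(e-z)$ satisfies $|m(z)+z|\le C/\tau$ on $[-1,1]$, so it has a root $c$ with $|c|\le C/\tau$. Take $\kappa=-m'(c)$ and note that $m'$ is $1/\tau$-Lipschitz.

In case (b), take $c=0$ and $\kappa=1$. For $|z|\le\tau/2$, the left side is at most $2\E[|e|\ind{|e|>\tau/2}|Z]\le C/n$. For $|z|>\tau/2$, it is at most $2\tau+|z|\le10z^2/\tau$.
\end{proof}

\subsubsection{Proof of the three bounds}

For later use, we add a fourth type of fit to the list in Theorem \ref{first}:
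\begin{enumerate}
\item[(iv)] a fit of type (i) or (ii), recomputed after setting to zero the rows in a row-wise set $S$ of weight $O(\rho)$, with the same $b^*$ and with $\rho_*=\rho$.
\end{enumerate}
For the four types, let $U$ be $S_1$, $S_0$, $S_0\cup S_1$ and $S_0\cup S_1\cup S$, respectively. Then $\wt(U)\le C\rho_*$ and $\ell^2\norm{b^*}_0\le C\rho_*^2$. Let $e_i$ be the error of the regression considered, namely $\xi_i^k$, $u_i$ or $u_i-t^\top\xi_i$ with $t=a-\alpha$. The intercept of $b^*$ is shifted by the corresponding $c$ of Lemma \ref{center}.

Write $z$ for the response, $f_i=z_i-X_i^\top b^*$ and $N=(A\cup U\cup R)^c$. On $N$ we have $X_i=x_i$ and $f_i=e_i-c$. Since $|N^c|=\OP(n\rho)$ and $|e_i|\le|u_i|+C\norm{\xi_i}_2$,
\begin{equation}\label{most}
\#\{i:i\notin N\text{ or }|f_i|>\tau/2\}=\oP(n),\quad\text{uniformly in }a.
\end{equation}

\emph{The gradient.} Let $\zeta_i=\psi(e_i-c)$, multiplied by $\ind{i\notin R}$ for type (ii). This indicator is a function of $Z_i^0$, so Lemma \ref{center} gives $\norm{\E\zeta_ix_i}_\infty\le C/n$ for all types. The entries of $\zeta_ix_i$ have sub-Gaussian norm at most $C\tau$. Hence $\norm{n^{-1}\sum_i\zeta_ix_i}_\infty=\OP(\tau\ell)$. For type (iii), this is uniform in $t$: apply the union bound to the centered sums on a grid of mesh $1/n$ in $(t,c)$, which has $n^{O(1)}$ points, and use that $\psi$ is Lipschitz.

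Let $\omega\in[-2\tau,2\tau]^n$ satisfy $\omega_i=\psi(f_i)$ on $N$. By \eqref{trim}, $\omega_iX_i=\zeta_ix_i$ outside $A\cup U$. The quantity $|(\omega_iX_i-\zeta_ix_i)^\top h|$ is at most $4\tau|x_i^\top h|$ on $U\setminus A$, and at most $4\tau^2\sqrt L\norm h_1$ on $A$. Now use Lemma \ref{design}(iii), $|A|=\OP(\sqrt n)$ and $\tau^2\ell=o(\lambda)$. With probability tending to one, for all such $\omega$ and all $h$,
\begin{equation}\label{gradient}
\Big|\frac1n\sum_i\omega_iX_i^\top h\Big|\le C\tau\rho_*\norm h_2+\frac\lambda4\norm h_1.
\end{equation}

\emph{The error.} Suppose $\widehat b\ne b^*$, and let $h$ be the positive multiple of $\widehat b-b^*$ with norm $1\wedge\norm{\widehat b-b^*}_2$. By convexity, \eqref{fit} is no larger at $b^*+h$ than at $b^*$. Combine this with \eqref{gradient} and with $\norm{b^*}_1-\norm{b^*+h}_1\le2\norm{b^*}_0^{1/2}\norm h_2-\norm h_1$ to get
\[
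\frac1n\sum_i\big[H(f_i-X_i^\top h)-H(f_i)+\psi(f_i)X_i^\top h\big]+\frac{3\lambda}4\norm h_1\le C\tau^3\rho_*\norm h_2.
\]
Every bracket is nonnegative, so $\ell\norm h_1\le C\rho_*\norm h_2$. If $i\in N$ and $|f_i|\le\tau/2$, the bracket is at least $\frac12\min\{|x_i^\top h|,\tau/2\}^2$. By Lemma \ref{design}(ii) and \eqref{most}, the average of the brackets is at least $c_1^3\norm h_2^2/4$. Thus $\norm h_2\le C\tau^3\rho_*<1$, and so $h=\widehat b-b^*$. This proves the first two bounds. Lemma \ref{design}(i) then gives
\begin{equation}\label{pred}
\norm{x^\top(\widehat b-b^*)}_n\le C\tau^3\rho_*.
\end{equation}

\emph{The support.} We adapt the argument of \citet{brt}. With $w_i=\psi(z_i-X_i^\top\widehat b)$, the first-order condition is
\begin{equation}\label{kkt}
\frac1n\sum_iw_iX_i\in\lambda\,\partial\norm{\widehat b}_1.
\end{equation}
Let $m=\norm{\widehat b}_0$, and let $v$ be the sign vector of $\widehat b$, with zeros off the support. Multiply \eqref{kkt} by $v$ and apply \eqref{gradient} with $\omega_i=w_i$ outside $N$. This gives
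\[
\lambda m\le\norm{x^\top(\widehat b-b^*)}_n\norm{x^\top v}_n+C\tau\rho_*\sqrt m+\frac{\lambda m}4\le C\tau^3\rho_*\sqrt m+\Big(C\rho_*+\frac14\Big)\lambda m.
\]
Hence $\ell\sqrt m\le C\rho_*$.\qed

\subsection{Proof of Theorem \ref{main}}

\subsubsection{Consequences of the first step}

Take two fits of types (i)--(iv) and let $q$ be their difference. Let $G$ be the set of rows that belong to both sets $N$ and on which both unclipped residuals lie in $[-\tau,\tau]$. By \eqref{most} and \eqref{pred}, $|G^c|=\oP(n)$ uniformly in $a$. The support bound in \eqref{firstbounds} and Lemma \ref{design} give, with probability tending to one,
\begin{equation}\label{curv}
\ell\norm q_1\le C\rho\norm q_2,\qquad\norm{x^\top q}_n\le C\norm q_2,\qquad\norm q_2^2\le\frac Cn\sum_{i\in G}(x_i^\top q)^2.
\end{equation}

Next, let $w$ be $\widehat\xi^k$ or $\widehat u(\alpha)$, with corresponding error $e$ and shift $c$. We have $w_ix_i=w_iX_i$ outside $A$, and $\tau^2\sqrt L|A|/n=\oP(\lambda)$. By \eqref{kkt}, with probability tending to one,
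\begin{equation}\label{balance}
\Big\|\frac1n\sum_iw_ix_i\Big\|_\infty\le2\lambda.
\end{equation}
Separating $N$ from its complement, we obtain
\begin{equation}\label{resid}
\norm{w-\psi(e-c)}_n^2=\OP(\tau^6\rho^2+\tau^2\rho)=\oP(\tau^{-2}).
\end{equation}
Uniform integrability gives $\E(\psi(e_i-c)-e_i)^2\to0$, so $\norm{w-e}_n=\oP(1)$. By the law of large numbers for uniformly integrable arrays, both $\widehat\Sigma_\xi$ and $n^{-1}\sum_i\widehat\xi_i\xi_i^\top$ equal $\Sigma_\xi+\oP(1)$.

\subsubsection{The fitted error on a small set of rows}

Lemma \ref{design}(iii) alone would bound the average below by a term containing $\sqrt\epsilon\rho^2$, which is too large for our purposes. Refitting without the rows in question gives a bound linear in $\epsilon$.

\begin{lemma}\label{leave}
Let $S$ be row-wise and disjoint from $A$, with $\wt(S)\le\epsilon=O(\rho)$. Let $h=\widehat b-b^*$ for a fit of type \textup{(i)} or \textup{(ii)}. Then $n^{-1}\sum_{i\in S}|x_i^\top h|=\OP(\tau^3\epsilon\rho)$.
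\end{lemma}

\begin{proof}
Let $\check h$ be the error of the corresponding fit of type (iv). On the event $\{i\in S\}$, this fit coincides with the one that sets to zero row $i$ and the other rows of $S$. The latter is independent of row $i$. Therefore, with $0/0=0$,
\[
\E\big[\ind{i\in S}|x_i^\top\check h|/\norm{\check h}_2\big]\le\epsilon.
\]
By Markov's inequality and \eqref{firstbounds}, $n^{-1}\sum_{i\in S}|x_i^\top\check h|=\OP(\tau^3\epsilon\rho)$.

Let $q=h-\check h$. By Lemma \ref{design}(iii) and \eqref{curv}, $n^{-1}\sum_{i\in S}|x_i^\top q|\le\mu\norm q_2$, where $\mu=\epsilon+C\eta\rho$. For $i\notin S$, the clipped residuals of the two fits differ by $-\theta_iX_i^\top q$, where $\theta_i\in[0,1]$ and $\theta_i=1$ on $G$. Subtract the two conditions \eqref{kkt} and multiply by $q$. Since the subdifferential is monotone,
\[
\frac1n\sum_{i\notin S}\theta_i(X_i^\top q)^2\le\frac1n\sum_{i\in S}w_iX_i^\top q\le2\tau\mu\norm q_2.
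\]
By \eqref{curv}, $\norm q_2\le C\tau\mu$. Hence
\[
\frac1n\sum_{i\in S}|x_i^\top q|\le C\tau\mu^2=\OP\big(\tau(\epsilon^2+\epsilon\rho^2\log n)\big)=\OP(\tau\epsilon\rho).\qedhere
\]
\end{proof}

\subsubsection{The estimating function at the true value}

\begin{lemma}\label{score}
$\Psi(\alpha)=n^{-1}\sum_i\xi_iu_i+\oP(n^{-1/2})+\OP(\tau^6\Delta_n)$.
\end{lemma}

\begin{proof}
Fix a coordinate $k$ and put
\[
(w^0,e_i^0,\bar e_i^0)=(\widehat u(\alpha),u_i,u_i+\gamma_i),\qquad(w^1,e_i^1,\bar e_i^1)=(\widehat\xi^k,\xi_i^k,\xi_i^k+\gamma_i^k).
\]
For $l\in\{0,1\}$, let $h_l$ be the error of the corresponding fit, and let $\psi_l=\psi(\cdot-c)$ with the corresponding shift. By \eqref{trim},
\begin{equation}\label{form}
w_i^l=\ind{i\notin R}\,\psi_l(\bar e_i^l-x_i^\top h_l)\qquad\text{for }i\notin A.
\end{equation}
Let $j\in\{0,1\}$, $j'=1-j$ and $\bar\delta=\delta+\epsilon_{01}$. We prove the expansion with $\bar\delta+\rho_j^2+\epsilon_j\rho$ in place of $\Delta_n$. This suffices, because $\epsilon_j\rho\le\rho_j^2+\epsilon_j\rho_{j'}$ and $j$ is arbitrary.

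\emph{Step 1: decoupling.} The vector $w^{j'}$ may depend on $e^j$ through the trimmed rows and the arbitrary outliers. We remove this dependence by a coupling in the spirit of \citet{berbee}. Let $E=A\cup S_j$ and $\pi_i=\Pr(i\in E|Z_i^j)$. Independently across rows, define $e_i'$ as follows.
\begin{itemize}
\item If $i\in E$, draw $e_i'$ afresh from the law of $e_i^j$ given $Z_i^j$.
\item If $i\notin E$, then with probability $\pi_i$ draw $e_i'$ afresh from the law of $e_i^j$ given $Z_i^j$ and $i\in E$. Otherwise keep $e_i'=e_i^j$.
\end{itemize}
Let $\mathcal G$ be generated by the $Z_i^j$, the set $E$, and all the original variables of the rows in $E$. Given $\mathcal G$, the $e_i'$ are independent, and $e_i'$ has the law of $e_i^j$ given $Z_i^j$. For $i\notin E$, this is the formula of total probability.

Outside $E$, the indicator of $R$ and the data of regression $j'$ are functions of $Z_i^j$. For $j=1$, this uses $R\subset E$. Therefore $R$, $e^{j'}$ and $w^{j'}$ are $\mathcal G$-measurable.

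Let $F\supset E$ be the set of rows in which a fresh draw was made, and let $S=F\setminus A$. We have $\Pr(i\in F|Z_i^j)\le2\pi_i$. Since $x_i$ and $\ind{i\in S_{j'}}$ are functions of $Z_i^j$,
\begin{equation}\label{F}
\wt(F)\le2\epsilon_j+C\delta\sqrt{\log n}=O(\rho),\qquad\Pr(i\in F\cap S_{j'})\le C\bar\delta.
\end{equation}
Write $w=w^{j'}$. Outside $F$ we have $\bar e_i^j=e_i'$. By \eqref{form}, the $k$th entry of $\Psi(\alpha)$ equals $I_1+I_2+\OP(\tau^2\delta)$, where
\[
I_1=\frac1n\sum_iw_i\psi_j(e_i'-x_i^\top h_j),\qquad
I_2=\frac1n\sum_{i\in S}w_i\big[\psi_j(\bar e_i^j-x_i^\top h_j)-\psi_j(e_i'-x_i^\top h_j)\big].
\]

\emph{Step 2: the term $I_1$.} Let $m_i(z)=\E[\psi_j(e_i^j-z)|Z_i^j]$. Then
\begin{equation}\label{I1}
I_1=\frac1n\sum_iw_i\big(\psi_j(e_i')-m_i(0)\big)+\frac1n\sum_iw_im_i(x_i^\top h_j)+W(h_j),
\end{equation}
where
\[
W(b)=\frac1n\sum_iw_i\big[\psi_j(e_i'-x_i^\top b)-\psi_j(e_i')-m_i(x_i^\top b)+m_i(0)\big].
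\]
Apply \eqref{contraction} conditionally on $\mathcal G$, with $\Lambda=2\tau$ and the radius $M=C\tau^3\rho_j^2/\ell$ given by \eqref{firstbounds}. This yields $W(h_j)=\OP(\tau^4\rho_j^2)$.

By Lemma \ref{center}, \eqref{balance}, \eqref{firstbounds} and \eqref{pred}, the second term of \eqref{I1} is at most
\[
2\lambda\norm{h_j}_1+C\norm{x^\top h_j}_n^2+C\tau/n=\OP(\tau^6\rho_j^2)
\]
in absolute value. Neither of these two bounds involves the accuracy of regression $j'$.

In the first term of \eqref{I1}, replace $w_i$ by $e_i^{j'}$. Given $\mathcal G$, the change is centered and has variance at most $C\norm{w-e^{j'}}_n^2/n=\oP(1/n)$. Finally, the variables $e_i^{j'}(\psi_j(e_i')-m_i(0)-e_i^j)$ are i.i.d.\ and centered. They tend to zero in probability. Their squares are uniformly integrable, because $(e_i^{j'},e_i')$ has the law of $(e_i^{j'},e_i^j)$. Their average is thus $\oP(n^{-1/2})$, and
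\[
I_1=\frac1n\sum_i\xi_i^ku_i+\oP(n^{-1/2})+\OP(\tau^6\rho_j^2).
\]

\emph{Step 3: the term $I_2$.} Define
\[
Q_i=\ind{i\notin R}\,\psi_{j'}(e_i^{j'})\big[\psi_j(\bar e_i^j)-\psi_j(e_i')\big].
\]
These variables are i.i.d., bounded by $8\tau^2$, and zero outside $F$. For $i\in S\setminus S_{j'}$, the $i$th summand of $I_2$ differs from $Q_i$ by at most $4\tau(|x_i^\top h_0|+|x_i^\top h_1|)$. By \eqref{F}, the set $F$ has $\OP(n\bar\delta)$ other rows. Lemma \ref{leave}, \eqref{F} and $\rho\sqrt{\log n}=O(1)$ give
\[
I_2=\frac1n\sum_iQ_i+\OP\big(\tau^4(\epsilon_j\rho+\bar\delta)\big).
\]
As $\E Q_i^2\le C\tau^4\rho\to0$, it remains to prove $\E Q_i=O(\tau^2\bar\delta)$. We use Lemma \ref{center} at $z=0$.

The part of $Q_i$ containing $\psi_j(e_i')$ has mean $O(\tau/n)$, by conditioning on $\mathcal G$. If $j=1$, so does the other part, by conditioning on $Z_i^0$. If $j=0$, the other part equals
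\[
\psi_1(\xi_i^k)\psi_0(\bar e_i^0)-\ind{i\in R}\psi_1(\xi_i^k)\psi_0(u_i)-\ind{i\in R}\psi_1(\xi_i^k)\big[\psi_0(\bar e_i^0)-\psi_0(u_i)\big].
\]
The first two terms have mean $O(\tau/n)$, by conditioning on $Z_i^1$ and $Z_i^0$, respectively. The third vanishes outside $R\cap S_0\subset A\cup(S_0\cap S_1)$, so its mean is $O(\tau^2\bar\delta)$. Since $\delta\ge1/n$, the proof is complete.
\end{proof}

\subsubsection{The slope of the estimating function}

\begin{lemma}\label{slope}
Uniformly in $a\in\mathcal B$, with $t=a-\alpha$,
\[
\norm{\widehat u(a)-\widehat u(\alpha)}_n\le\OP(1)\norm t_2,\qquad\norm{\Psi(a)-\Psi(\alpha)+\Sigma_\xi t}_2\le\oP(1)\norm t_2.
\]
\end{lemma}

\begin{proof}
Let $q=\widehat b(Y-Da)-\widehat b(Y-D\alpha)$, and let $G$ be as in \eqref{curv}. Then
\[
\widehat u_i(a)-\widehat u_i(\alpha)=-\theta_i(D_i^\top t+X_i^\top q),
\]
where $\theta_i\in[0,1]$ and $\theta_i=1$ on $G$. Monotonicity in \eqref{kkt} gives $\sum_i\theta_i(D_i^\top t+X_i^\top q)X_i^\top q\le0$. By the Cauchy--Schwarz inequality, $n^{-1}\sum_i\theta_i(X_i^\top q)^2\le\norm{Dt}_n^2$. Assumption \ref{rates}(iii) gives
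\[
\frac1n\sum_i\norm{D_i}_2^2\le\frac1n\sum_i\norm{B^\top x_i+\xi_i}_2^2+\frac{T^2|S_1\cup A|}n=\OP(1).
\]
The first claim follows, and \eqref{curv} yields $\norm q_2\le\OP(1)\norm t_2$.

Let $v_i=\xi_i^\top t+x_i^\top(Bt+q)$. The vector $\widehat u(a)-\widehat u(\alpha)+v$ vanishes on $G$, and its $\norm\cdot_n$-norm is at most $\OP(1)\norm t_2$. Also $n^{-1}\sum_{i\notin G}\norm{\widehat\xi_i}_2^2=\oP(1)$ uniformly in $a$. This follows from $|G^c|=\oP(n)$, $\norm{\widehat\xi^k-\xi^k}_n=\oP(1)$ and uniform integrability. By the Cauchy--Schwarz inequality,
\[
\Psi(a)-\Psi(\alpha)=-\frac1n\sum_i\widehat\xi_i\xi_i^\top t-\frac1n\sum_i\widehat\xi_ix_i^\top(Bt+q)+\oP(1)\norm t_2.
\]
The first term is $-(\Sigma_\xi+\oP(1))t$. By \eqref{balance} and \eqref{curv}, each entry of the second is at most $2\lambda\norm{Bt+q}_1\le\OP(\tau^3\rho)\norm t_2$ in absolute value.
\end{proof}

\subsubsection{Proof of the expansion and of asymptotic normality}

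Let $v=\widehat\Sigma_\xi^{-1}\Psi(\alpha)$. Since $\Delta_n=O(\rho)$ and $\tau^7\rho\to0$, Lemma \ref{score} gives $v=\oP(1/\tau)$. By Lemma \ref{slope}, there is $\chi_n=\oP(1)$ such that
\[
\norm{a_{m+1}-\alpha-v}_2\le\chi_n\norm{a_m-\alpha}_2\qquad\text{whenever }a_m\in\mathcal B.
\]
On the event where $\chi_n\le1/3$ and $\norm v_2\le C_0/2$, induction shows that $\norm{a_m-\alpha}_2\le2\norm v_2+3^{-m}C_0$. In particular, all iterates stay in $\mathcal B$. Hence $\norm{\widehat\alpha-\alpha-v}_2\le\chi_n(2\norm v_2+3C_0/n)$. Together with Lemma \ref{score}, this proves \eqref{expansion}.

Lemma \ref{slope} now gives $\norm{\widehat u(\widehat\alpha)-\widehat u(\alpha)}_n=\oP(1/\tau)$. By \eqref{resid} and $|\psi|\le2\tau$, the vectors with entries $\widehat\xi_i^k\widehat u_i(\widehat\alpha)$ and $\psi_1(\xi_i^k)\psi_0(u_i)$ differ by $\oP(1)$ in $\norm\cdot_n$. By uniform integrability, $\E(\psi_1(\xi_i^k)\psi_0(u_i)-\xi_i^ku_i)^2\to0$. The law of large numbers yields $\widehat\Omega-\Omega=\oP(1)$, and so $\widehat V-V=\oP(1)$. Uniform integrability also gives Lindeberg's condition for $\xi_iu_i$, and the last claim follows from \eqref{expansion}.\qed

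\subsection{Proof of Theorem \ref{lower}}\label{prooflower}

If $\sqrt n\Delta_n\to0$, replace $\delta$ by $\delta\vee n^{-1}$ and apply Theorem \ref{main} with $T=C\sqrt{\log n}$ and $\tau=\log\log n\wedge(\sqrt n\Delta_n)^{-1/7}$. This proves sufficiency in (i).

\subsubsection{Reduction to indistinguishable hypotheses}

We first claim that
\begin{equation}\label{six}
\Delta_n\le C\big[\delta+\epsilon_{01}+(r_0\wedge r_1)^2+r_0(r_0\wedge\epsilon_1)+r_1(r_1\wedge\epsilon_0)+\epsilon_0\epsilon_1\big].
\end{equation}
By symmetry, assume $\rho_0\le\rho_1$, so that $\rho_0^2+\epsilon_0\rho_1\le2r_0^2+3\epsilon_0\rho_1$. If $r_1\ge\epsilon_1$, then $r_0\vee\epsilon_0\le\rho_1\le2r_1$. Hence $r_0^2\le4(r_0\wedge r_1)^2$ and $\epsilon_0\rho_1\le4r_1(r_1\wedge\epsilon_0)$. Otherwise $r_0\le\rho_1\le2\epsilon_1$. Hence $r_0^2\le2r_0(r_0\wedge\epsilon_1)$ and $\epsilon_0\rho_1\le2\epsilon_0\epsilon_1$. This proves \eqref{six}.

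The same bound holds for $\underline\Delta_n$ with the last term replaced by $\epsilon_0\epsilon_1\wedge\sqrt{(\log n)/n}$. For each of these six terms, we construct below a model in $\mathcal P_n$ with $\alpha=0$ and finitely many models in $\mathcal P_n$ with a common $\alpha=\theta$. The number $|\theta|$ is at least a constant times that term. The total variation distance between the law of the sample under the first model and its average law under the others tends to zero.

Choosing the largest term for each $n$, we get $|\theta|\ge2c\underline\Delta_n$. The event $\{\check\alpha/\theta<1/2\}$ has the same probability under both hypotheses, up to $o(1)$. This proves (ii). If $\sqrt n\Delta_n\not\to0$, then $\sqrt n|\theta|$ is bounded away from zero along a subsequence. Convergence to $\mathcal N(0,1)$ along every sequence is uniform convergence over $\mathcal P_n$. It would keep the probability of this event above $1/2+c'$ under the first hypothesis and below $1/2-c'$ under the second, for some $c'>0$. This contradiction proves necessity in (i).

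We now drop the index $i$. Two of the constructions use the following device, which turns a small shift into a rare outlier. Suppose that, given a variable $Z$ that includes $x$, a disturbance has law $\mathcal N(\mu(Z),\sigma^2)$ with $\sigma^2\in[1/2,2]$. Couple it maximally, given $Z$, with an error of law $\mathcal N(0,\sigma^2)$. This error is independent of $Z$. The difference between the disturbance and the error is an outlier, which is nonzero with conditional probability at most $|\mu(Z)|$. If the disturbances of the two equations are independent given $Z$, we use independent couplings. The independence conditions of case (a) then hold.

\subsubsection{The terms $\delta$ and $\epsilon_{01}$}

We use the classical two-point argument for contamination; see \citet{cgr}. Let $f_\theta$ be the density of $(y,d)$ when $d=\xi$ and $y=\theta d+u$, with standard normal errors. The total variation distance between $f_0$ and $f_\theta$ is at most $\theta$. Let $f$ be the density proportional to $f_0\vee f_\theta$. Starting from either $f_0$ or $f_\theta$, we obtain $f$ by replacing $(y,d)$ with a suitable independent draw, on an independent event of probability at most $\theta$.

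For $\theta=\delta$, count the replaced rows as arbitrary outliers. For $\theta=\epsilon_{01}$, put $g=d-\xi$ and $\gamma=y-\alpha d-u$ on these rows. Case (a) holds, and $S_0$ and $S_1$ have weight at most $\epsilon_{01}$. In both cases, the two models give the same law to the data.

\subsubsection{The three terms involving sparsity}

We combine the coupling device with a sparse prior of the kind used by \citet{ren} and \citet{cg}. Write $x=(1,\bar x^\top)^\top$. Let $v\in\R^{p-1}$ equal $m^{-1/2}$ on a uniformly chosen set of $m\le s_0\vee s_1$ coordinates, and zero elsewhere. Let $c=\nu/2$ and $0\le a,b\le c\ell\sqrt m$.

Under $P_0$, the vector $(y,d,\bar x)$ is standard Gaussian, so $\alpha=0$. Under $P_v$, it is centered Gaussian with the same covariance, except that $\E[\bar xy]=av$ and $\E[\bar xd]=bv$. Put $z=\bar x^\top v$. Under $P_v$,
\[
d=bz+\xi,\qquad y=\theta d+a'z+u,\qquad a'=\frac a{1-b^2},\qquad\theta=-\frac{ab}{1-b^2}.
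\]
Here $x$, $\xi$ and $u$ are independent, and the variances of $\xi$ and $u$ tend to one.

Let $\kappa^2=a^2+b^2$, and let $\mathrm h_l$ be the orthonormal Hermite polynomials. By Mehler's formula, $dP_v/dP_0=\sum_{l\ge0}\kappa^l\,\mathrm h_l((ay+bd)/\kappa)\,\mathrm h_l(z)$. The inner product in $L^2(P_0)$ of two such ratios is therefore $(1-\kappa^2v^\top v')^{-1}$. Let $J$ be the size of the intersection of two independent supports. The chi-square divergence of the mixture of the $P_v^{\otimes n}$ from $P_0^{\otimes n}$ satisfies
\[
1+\chi^2=\E(1-\kappa^2J/m)^{-n}\le\E e^{4c^2LJ}\le\E p^{\nu J}\le\Big(1+\frac{mp^\nu}{p-1}\Big)^m\longrightarrow1.
\]
We used $L\le(\log p)/\nu$, and the fact that the moment generating function of a hypergeometric variable is at most that of the corresponding binomial \citep[Theorem 4]{hoeffding}. Since $|\theta|\ge ab$, the following choices give the three terms.
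\begin{itemize}
\item Take $m=s_0\wedge s_1$ and $a=b=c(r_0\wedge r_1)$. Then $P_v$ belongs to $\mathcal P_n$ without outliers.
\item Take $m=s_0$, $a=cr_0$ and $b=c(r_0\wedge\epsilon_1)$. Set $\beta^1=0$ and turn the shift $bz$ into a treatment outlier. Then $\wt(S_1)\le b\sup_{\norm h_2=1}\E|z\,x^\top h|\le b\le\epsilon_1$.
\item Take $m=s_1$, $a=c(r_1\wedge\epsilon_0)$ and $b=cr_1$. Set $\beta=0$ and turn the shift $a'z$ into an outcome outlier. Then $\wt(S_0)\le a'\le\epsilon_0$.
\end{itemize}

\subsubsection{The product term}

Choose $a\in[0,\epsilon_0/2]$ and $b\in[0,\epsilon_1/2]$ with $4ab=\epsilon_0\epsilon_1\wedge\sqrt{(\log n)/n}$, and put $\theta=-2ab$. Let $\varsigma$ be a random sign. Consider the following two laws for $(y,d)^\top$, in which $x$, $\varsigma$ and the Gaussian vector are independent:
\[
\varsigma\begin{pmatrix}a\\-b\end{pmatrix}+\mathcal N(0,I_2)\qquad\text{and}\qquad
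\varsigma\begin{pmatrix}a\\b\end{pmatrix}+\mathcal N\left(0,\begin{pmatrix}1&\theta\\\theta&1\end{pmatrix}\right).
\]
Take $\alpha=0$ in the first and $\alpha=\theta$ in the second. In each, $y-\alpha d$ and $d$ are independent Gaussian variables given $\varsigma$. Their means are $\varsigma a'$ and $\varsigma b'$, for some $|a'|\le2a$ and $|b'|=b$.

Use $-a'$ and $b'$ as intercepts, and turn the remaining shifts $(\varsigma+1)a'$ and $(\varsigma-1)b'$ into outliers. Their weights are at most $|a'|\le\epsilon_0$ and $|b'|\le\epsilon_1$. Outcome outliers occur only if $\varsigma=1$, and treatment outliers only if $\varsigma=-1$. Both models are thus in $\mathcal P_n$, with $S_0\cap S_1$ empty.

Let $\Phi(a,b)\in L^2(\R^2)$ be the difference between the square roots of the two densities. Each density is a Gaussian density multiplied by a normalizing constant and by the hyperbolic cosine of a linear form. For $(a,b)$ near zero, the derivatives of the log-densities in $(a,b)$, up to any fixed order, are therefore bounded by polynomials in $(y,d)$. It follows that $\Phi$ has bounded third derivatives in $L^2$.

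The two laws coincide when $a=0$ or $b=0$, so $\Phi$ vanishes on both axes. At the origin, both densities have zero first derivatives in $(a,b)$. Both have mixed derivative $-yd\,\phi(y)\phi(d)$, where $\phi$ is the standard normal density. Hence $\partial_a\partial_b\Phi(0,0)=0$, and
\[
\norm{\Phi(a,b)}_{L^2}=\Big\|\int_0^a\!\!\int_0^b\partial_a\partial_b\Phi\Big\|_{L^2}\le Cab(a+b).
\]
The total variation distance between the laws of the two samples is at most $\sqrt n\,\norm{\Phi(a,b)}_{L^2}\le C\rho\sqrt{\log n}$, which tends to zero.\qed

\end{document}
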